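\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Minimax Estimation of Score Covariances\\ for Longitudinal Functional Data}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that a curve is recorded at each of $m\ge2$ random visit times for each of $n$ subjects. Park and Staicu project the curves on the estimated eigenfunctions of a marginal covariance, and show that the covariance over time of the $k$th score is estimated consistently for fixed $k$. We find the optimal rate and allow $k$ to grow. We assume centered, fully observed curves, a visit density bounded above and below, and bounds on eighth moments and on Sobolev norms of order $\beta\ge1/2$ relative to the marginal covariance. If the eigenvalue spacings decay polynomially and $k\le c\sqrt n/\log n$, the minimax squared relative error, truncated at one, has order
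$n^{-1}+(nm^2)^{-\beta/(\beta+1)}+\rho^2k^2/n$,
where $\rho$ bounds the correlation between the $k$th score process and the others. The two-step estimator, with a piecewise polynomial smoother, pays an additional term of exact order $k^4/n^2$, which can dominate by a power of $n$. A new estimator, computed from $O(\log n)$ convex programs, attains the minimax rate when $\rho$ is known. A version that does not use $\rho$ loses a factor $\log n$ in the last term, and this loss cannot be avoided in general. Bounds for general eigenvalue sequences are also given.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a longitudinal functional study, each visit of a subject produces a whole curve. A standard example is diffusion tensor imaging, where a profile along a brain tract is recorded every time a patient returns to the hospital \citep{greven}. The variation between visits describes how a subject evolves, and its covariance is what one needs in order to predict a future curve \citep{chenmuller}.

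Our starting point is the two-step method of \citet{park}. The first step pools all the curves and computes the eigenvalues $\lambda_k$ and eigenfunctions $\phi_k$ of their \emph{marginal} covariance. The second step treats the projections on the estimated $\phi_k$ as scalar longitudinal data, and smooths their products to estimate the \emph{score covariance} $G_k(T,T')$. Theorems 1 and 2 of that paper show that the two steps are consistent for each fixed $k$. They give no rate, and so do not say how many components can be estimated or what is lost by not knowing $\phi_k$.

Later theory is of two kinds. For function-valued processes, \citet{cdm} gave rates for a fixed number of marginal components, and \citet{wwz} estimated the full covariance at a nearly optimal rate in tensor product spaces. Minimax results are available for the mean \citep{patilea} and, in a separable multichannel model, for the pooled covariance and its leading component \citep{belhakem}. A bound on the full covariance says little about $G_k$ for large $k$, since $G_k$ is only of size $\lambda_k$. For scalar longitudinal data the theory is sharper. After the work of \citet{yao} and \citet{zhou}, \citet{yan} found the minimax rates for eigenfunctions of growing index. They also showed that the minimax squared error for a covariance with bivariate smoothness $\beta$ has order
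\begin{equation}\label{eq:nu}
\nu=n^{-1}+(nm^2)^{-\beta/(\beta+1)}.
\end{equation}
This is the benchmark for $G_k/\lambda_k$ when $\phi_k$ is known. We know of no minimax result for $G_k$ when $\phi_k$ must be estimated.

In this paper we obtain such a result. The answer depends on a bound $\rho$ for the correlation between the $k$th score process and the remaining ones. Suppose that the design, moment and smoothness conditions of Section \ref{sec:theory} hold, that $\lambda_l-\lambda_{l+1}\asymp l^{-a-1}$ for some $a>1$, and that $k\le c\sqrt n/\log n$. Then the worst-case squared relative errors have the exact orders
\[
\text{minimax: }\ \nu+\frac{\rho^2k^2}{n},\qquad\qquad
\text{two-step: }\ \nu+\frac{\rho^2k^2}{n}+\frac{k^4}{n^2}.
\]
The two-step method is therefore optimal when the correlations are unrestricted. It can be far from optimal when $\rho=0$, as under partial separability \citep{zapata}. In that case the benchmark $\nu$ is attainable throughout the stated range of $k$, whereas no estimator is uniformly consistent in relative error once $k\ge\sqrt n$. For instance, if $\beta=2$, $m$ is bounded and $k$ is at the top of the range, the two-step risk has order $(\log n)^{-4}$ and the minimax risk has order $n^{-2/3}$.

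The improvement comes from letting the between-visit covariances correct the estimated eigenfunction. When $\rho$ is small, an error in $\phi_k$ that substantially changes $G_k$ also creates cross-covariances, and these can be seen in the data. Using several covariances to find a common direction is the idea behind common principal components \citep{flury} and second-order source separation \citep{belouchrani}. Rayleigh quotients for nearly commuting matrices are analyzed by \citet{he}. Our treatment of the first step uses the relative rank of \citet{jw23} and the weighted perturbation of \citet{wahl}, and follows \citet{jw22} in combining relative bounds with a Fuk--Nagaev inequality. The new elements are the rates for $G_k$ and the estimator that attains them.

Section \ref{sec:model} sets out the model and Section \ref{sec:est} defines the estimators. The results are stated in Section \ref{sec:theory}, and their limits are discussed in Section \ref{sec:disc}. All proofs are in the Appendix.

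\section{Model for longitudinal functional data}\label{sec:model}

Let $H=L^2[0,1]$, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$, and put $(x\otimes y)u=\ip yu x$. We observe times $T_{ij}\in[0,1]$ and curves
\begin{equation}\label{eq:model}
Y_{ij}=X_i(T_{ij})+\epsilon_{ij}\in H,\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where $n\ge3$ and $m\ge2$. The $X_i$ are independent copies of a centered, measurable, $H$-valued process $X$. The $\epsilon_{ij}$ are independent copies of a centered random element $\epsilon$, which may be zero. The $T_{ij}$ are independent with unknown density $g$. The three collections are mutually independent, and $\E|Y_{ij}|^2<\infty$. This covers both settings in the theory of \citet{park}, namely curves without error and curves with smooth error.

The marginal covariance is $\Xi=\E(Y_{ij}\otimes Y_{ij})=\sum_l\lambda_l\phi_l\otimes\phi_l$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$. We take $\{\phi_l\}$ to be an orthonormal basis; if it is not complete, replace $H$ by its closed span, which contains the data almost surely. With $\xi_l(T)=\ip{X(T)}{\phi_l}$, define
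\[
\cC(T,T')=\E\{X(T)\otimes X(T')\},\qquad
G_{ll'}(T,T')=\ip{\phi_l}{\cC(T,T')\phi_{l'}}=\E\{\xi_l(T)\xi_{l'}(T')\}.
\]
The target is $G_k=G_{kk}$ for a given $k$. We assume throughout that $\delta=\min_{l\ne k}|\lambda_l-\lambda_k|>0$, so that $G_k$ is well defined.

Put $d_l=\max(|\lambda_l-\lambda_k|,\delta)$. The spectrum enters our bounds through
\begin{equation}\label{eq:indices}
\omega=\frac{\lambda_k}{\delta},\qquad
r=\sum_l\frac{\lambda_l}{d_l},\qquad
\kappa^2=\sum_l\frac{\lambda_l(\lambda_l+\lambda_k)}{d_l^2}.
\end{equation}
Here $\omega$ is the inverse relative gap and $r$ is the relative rank of \citet{jw23}. Since $\delta\le\lambda_k$ and $\lambda_l\le d_l+\lambda_k$, we have
\begin{equation}\label{eq:relations}
1\le\omega\le\min(r,\kappa),\qquad \lambda_l/d_l\le2\omega,\qquad \kappa^2\le3\omega r.
\end{equation}

We write $\|\cdot\|_s$ for the Hilbert--Schmidt norm. For a function on $[0,1]^2$ whose values are numbers, elements of $H$ or Hilbert--Schmidt operators, $\|\cdot\|$ is the $L^2$ norm. The norm of the $L^2$ Sobolev space of order $\beta$ on $[0,1]^2$ is $\|\cdot\|_\beta$.

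\section{Estimation of the score covariance}\label{sec:est}

Steps 1 and 2 give the estimator of \citet{park} with a particular smoother, and Step 3 is new. The procedure uses the smoothness order $\beta$ and a lower bound $g_0$ for $g$. Every step uses the whole sample.

\subsection{Step 1: Marginal covariance}

Let $\wh\Xi=(nm)^{-1}\sum_{i,j}Y_{ij}\otimes Y_{ij}$, with ordered eigenvalues $\wh\lambda_l$ and a complete orthonormal system of eigenfunctions $\wh\phi_l$. Define $\wh\delta$, $\wh d_l$, $\wh r$ and $\wh\kappa$ from the $\wh\lambda_l$ as in Section \ref{sec:model}.

\subsection{Step 2: Smoothing over visit times}

Divide $[0,1]^2$ into $J^2$ equal squares, where $J=\lceil\nu^{-1/(2\beta)}\rceil$. For a square $Q$, let the vector $p_Q$ list a basis of the polynomials of degree less than $\beta$ in each variable, orthonormal for the uniform probability on $Q$ and extended by zero outside $Q$. Put $p_{Q,ijj'}=p_Q(T_{ij},T_{ij'})$ and, for $(T,T')\in Q$,
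\begin{align*}
\wh\Lambda_Q&=\frac{J^2}{nm(m-1)}\sum_i\sum_{j\ne j'}p_{Q,ijj'}\,p_{Q,ijj'}^\top,\\
\wh\cC(T,T')&=\frac{J^2}{nm(m-1)}\sum_i\sum_{j\ne j'}\{p_Q(T,T')^\top\wh\Lambda_Q^{-1}p_{Q,ijj'}\}\,Y_{ij}\otimes Y_{ij'}.
\end{align*}
If the smallest eigenvalue of $\wh\Lambda_Q$ is below $g_0^2/2$, set $\wh\cC=0$ on $Q$. The \emph{two-step estimator} is
\[
\wh G_k=\ip{\wh\phi_k}{\wh\cC\,\wh\phi_k}.
\]
By linearity, it is the result of smoothing the off-diagonal products of the estimated scores $\ip{Y_{ij}}{\wh\phi_k}$.

\subsection{Step 3: Realignment of the eigenfunction}

If $\wh\delta=0$, the estimators of this step are set to zero. Otherwise let
\[
\wh A=I+\wh\Xi/\wh\lambda_k,\qquad
\wh V=\wh\phi_k\otimes\wh\phi_k+\frac{\wh r}{\wh\lambda_k}\sum_{l\ne k}\wh d_l\,\wh\phi_l\otimes\wh\phi_l .
\]
Both operators are bounded and at least $I$. Given a current scalar surface $G$, minimize
\begin{equation}\label{eq:program}
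\big\|\wh V^{-1/2}\{(\wh\cC-G)(\wh\phi_k+y)-e\}\big\|
+\Psi\big(|\wh A^{1/2}y|,\ \|\wh A^{-1/2}e\|\big)
\end{equation}
over $H$-valued surfaces $e$ and vectors $y\perp\wh\phi_k$ with $|\wh V^{1/2}y|\le1/10$. Here $G$ acts by scalar multiplication. The vector $y$ corrects the eigenfunction, and $e$ accounts for genuine cross-covariances. With $x=\wh\phi_k+y$, replace $G$ by
\[
G^+=\ip{x}{\wh\cC x}/|x|^2 .
\]
Start at $G=0$ and make $\lceil\log_2n\rceil$ updates. We use one of the penalties
\[
\Psi_\rho(s,t)=\begin{cases}10t_*s,&t\le t_*,\\ \infty,&t>t_*,\end{cases}
\qquad
\Psi_{\rm ad}(s,t)=\begin{cases}10s_*t,&s\le s_*,\\ \infty,&s>s_*,\end{cases}
\]
where $t_*=2\rho\wh\lambda_k$ and $s_*=C_*\wh\kappa\sqrt{(\log n)/n}$ for a constant $C_*$. The resulting \emph{realigned estimators} are denoted by $\wt G_k^{\rho}$ and $\wt G_k^{\rm ad}$. The second does not use $\rho$.

\subsection{Implementation}

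Project $y$ on the span of the observed curves, and project $e$ on the piecewise polynomials of Step 2 with values in that span. These projections commute with $\wh A$ and $\wh V$, and every iterate $G$ is a piecewise polynomial. They therefore preserve the constraints and do not increase \eqref{eq:program}. Each update is thus a finite-dimensional second-order cone program. Its minimum is attained, because $y$ is bounded and the objective is lower semicontinuous and coercive in $e$. We take the minimizer of least norm.

\section{Theoretical properties}\label{sec:theory}

Fix $\beta\ge1/2$, $0<g_0\le1\le g_1$, $L\ge3$ and $M\ge M_0(\beta)$, where $M_0(\beta)$ is a sufficiently large constant. The lower limits on $L$ and $M$ matter only for the lower bounds. Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\beta,g_0,g_1,L,M$. In particular, $k$, $m$, $\rho$ and the eigenvalues may all vary with $n$.

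\begin{enumerate}[label=(A\arabic*.),ref=(A\arabic*)]
\item\label{a:design} $g_0\le g\le g_1$ on $[0,1]$.
\item\label{a:mom} $\E\ip{X(T)+\epsilon}{u}^8\le L^8\ip{u}{\Xi u}^4$ for all $T\in[0,1]$ and $u\in H$.
\item\label{a:smooth} $\|G_{ll'}\|_\beta\le M(\lambda_l\lambda_{l'})^{1/2}$ for all $l,l'$.
\item\label{a:rho} $\sum_{l\ne k}\|G_{lk}\|^2/(\lambda_l\lambda_k)\le\rho^2$, where $0/0=0$.
\end{enumerate}

Condition \ref{a:mom} holds for Gaussian data whose covariance at each time is at most a fixed multiple of $\Xi$. Condition \ref{a:smooth} asks that the standardized scores have uniformly smooth covariances. No smoothness in the functional argument is required.

By \ref{a:mom}, $|\ip{u}{\cC(T,T')\phi_k}|^2\le L^4\lambda_k\ip u{\Xi u}$ for every $u$. Optimizing over $u$ gives $\sum_lG_{lk}(T,T')^2/(\lambda_l\lambda_k)\le L^4$. Hence \ref{a:rho} is no restriction when $\rho=L^2$, and we take $0\le\rho\le L^2$.

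For a given eigenvalue sequence, define the risk of an estimator $\bar G$ by
\[
\cR_\rho(\bar G)=\sup\ \E\min\big\{1,\ \|\bar G-G_k\|^2/\lambda_k^2\big\}.
\]
The supremum is over all models \eqref{eq:model} that have these eigenvalues, have arbitrary eigenfunctions, and satisfy \ref{a:design}--\ref{a:rho}. The minimax risk is $\cR_\rho^*=\inf_{\bar G}\cR_\rho(\bar G)$. The results on our estimators need one more condition.

\begin{enumerate}[resume,label=(A\arabic*.),ref=(A\arabic*)]
\item\label{a:rank} $r\le c_0\sqrt n$, where $c_0=c_0(\beta,g_0,g_1,L,M)>0$ is sufficiently small.
\end{enumerate}

\subsection{The two-step estimator}

The first theorem replaces consistency by two-sided finite-sample bounds.

\begin{thm}\label{th:two}
Assume \ref{a:rank}. Over the models satisfying \ref{a:design}--\ref{a:rho},
\[
\nu+\frac{\rho^2\omega^2}{n}+\frac{\omega^4}{n^2}
\ \lesssim\ \cR_\rho(\wh G_k)\ \lesssim\
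\nu+\frac{\rho^2\omega^2}{n}+\frac{\kappa^4}{n^2}.
\]
\end{thm}

The three terms come from smoothing, from the part of the error that is linear in $\wh\phi_k-\phi_k$, and from the quadratic part. The last one persists for independent scores, because the estimated $k$th score contains a small multiple of its neighbors.

\subsection{The realigned estimator and minimax rates}

Step 3 removes the quadratic term.

\begin{thm}\label{th:new}
Assume \ref{a:rank}. Over the models satisfying \ref{a:design}--\ref{a:rho},
\[
\cR_\rho(\wt G_k^\rho)\lesssim\nu+\frac{\rho^2\kappa^2}{n}+\exp\Big(-\frac{cn}{\omega r}\Big).
\]
For a sufficiently large $C_*=C_*(L)$, and simultaneously for all $\rho\in[0,L^2]$,
\[
\cR_\rho(\wt G_k^{\rm ad})\lesssim\nu+\frac{\rho^2\kappa^2\log n}{n}+\exp\Big(-\frac{cn}{\omega r}\Big).
\]
\end{thm}

The next theorem applies to all estimators, including those that know the eigenvalues. It does not require \ref{a:rank}.

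\begin{thm}\label{th:lower}
Consider any summable eigenvalue sequence with $\delta>0$, and the models satisfying \ref{a:design}--\ref{a:rho}.
\begin{enumerate}[label=(\alph*)]
\item $\cR_\rho^*\gtrsim\nu+\rho^2\min(1,\omega^2/n)+\exp(-Cn/\omega^2)$.
\item Fix $\varepsilon>0$. Suppose that $\omega^4/n^2\ge n^{2\varepsilon}\nu$ and $\rho_n:=\omega\sqrt{(\log n)/n}\le1$. For $n\ge n_\varepsilon$, every estimator with $\cR_0(\bar G)\le n^\varepsilon\nu$ satisfies
\[
\cR_{\rho_n}(\bar G)\ge c_\varepsilon\,\frac{\rho_n^2\omega^2\log n}{n}.
\]
\end{enumerate}
\end{thm}

The exponential term in (a) is the cost of confusing the $k$th component with its nearest neighbor. Part (b) shows that an estimator that is optimal at $\rho=0$ cannot in general avoid the logarithm in Theorem \ref{th:new}. The three theorems give the following exact rates.

\begin{cor}\label{cor:rates}
Consider the models satisfying \ref{a:design}--\ref{a:rho}.
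\begin{enumerate}[label=(\alph*)]
\item For every spectrum satisfying \ref{a:rank}, and with unrestricted correlations $(\rho=L^2)$,
\[
\cR_\rho^*\asymp\cR_\rho(\wh G_k)\asymp\nu+\omega^2/n.
\]
\item Suppose that $B^{-1}l^{-a-1}\le\lambda_l-\lambda_{l+1}\le Bl^{-a-1}$ for all $l$, where $a>1$. With constants that also depend on $a$ and $B$, for all $k\le c\sqrt n/\log n$, $m\ge2$ and $\rho\in[0,L^2]$,
\[
\cR_\rho^*\asymp\cR_\rho(\wt G_k^\rho)\asymp\nu+\frac{\rho^2k^2}{n},
\qquad
\cR_\rho(\wh G_k)\asymp\nu+\frac{\rho^2k^2}{n}+\frac{k^4}{n^2}.
\]
For $k\ge\sqrt n$ we have $\cR_\rho^*\asymp1$.
\end{enumerate}
\end{cor}

The results also matter for small $k$. If $\lambda_k$ is nearly tied with a neighbor and $r\lesssim\omega$, then at $\rho=0$ the realigned estimator attains the rate $\nu$ as soon as $\delta/\lambda_k\ge C\sqrt{(\log n)/n}$. At that gap the two-step risk has order $(\log n)^{-2}$.

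\subsection{Extensions}

The relative conditions \ref{a:mom} and \ref{a:smooth} are stronger than mere consistency requires; they make the bounds uniform in $k$. For a fixed model and fixed $k$ they can be relaxed, and both modes of convergence of $\wh G_k$ in Theorem 2 of \citet{park} then hold with a rate.

\begin{prop}\label{prop:fixed}
Fix $k$ and the laws of $X$, $\epsilon$ and $T_{ij}$. Assume \ref{a:design}, $\delta>0$, $\sup_T\E|X(T)+\epsilon|^4<\infty$ and $\sum_{l,l'}\|G_{ll'}\|_\beta^2<\infty$. As $n\to\infty$, with any $m=m_n\ge2$, we have $\|\wh G_k-G_k\|=O_p(\nu^{1/2})$. If $\beta>1$, then also $\|\wh G_k-G_k\|_{L^\infty}=O_p(\nu^{(\beta-1)/(2\beta)})$.
\end{prop}

If the subjects have unequal nonrandom numbers $m_i\ge2$ of visits, the upper bounds apply with $m=\min_im_i$ after retaining $m$ randomly chosen visits per subject.

\section{Discussion}\label{sec:disc}

Although $\phi_k$ is defined by the marginal covariance, its usual estimate is not always the best direction on which to project. For weakly correlated scores and small relative gaps, the between-visit covariances improve the rate for $G_k$.

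Some questions remain. For polynomial spectra we have not determined the minimax risk for $k$ between $c\sqrt n/\log n$ and $\sqrt n$. For general spectra and small $\rho$, the bounds of Theorems \ref{th:new} and \ref{th:lower} can differ when $\kappa$ or $r$ is much larger than $\omega$. We have not treated an unknown mean, white noise in the functional argument, or the conjecture of \citet{park} on predicted trajectories. The numerical performance of Step 3 has not been studied.

\section*{Appendix}

\subsection*{Preliminary results}

The estimators are scale equivariant and do not depend on the sign of $\wh\phi_k$. We may therefore assume that $\lambda_k=1$ and $\ip{\wh\phi_k}{\phi_k}\ge0$. Write $\phi=\phi_k$, $\wh\phi=\wh\phi_k$, $\Delta=\wh\Xi-\Xi$, and
\[
D=\sum_ld_l\,\phi_l\otimes\phi_l,\qquad A=I+\Xi,\qquad
V=\phi\otimes\phi+r\sum_{l\ne k}d_l\,\phi_l\otimes\phi_l.
\]
These operators are bounded with bounded inverses, $D\le A$, $rD\ge I$, $V\ge I$, and
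\begin{equation}\label{eq:traces}
\tr(D^{-1}\Xi)=r,\qquad\tr(V^{-1}\Xi)\le2,\qquad\tr(AD^{-2}\Xi)=\kappa^2.
\end{equation}
The errors will be measured by
\[
Z=\|V^{-1/2}(\wh\cC-\cC)V^{-1/2}\|,\quad
W=\|A^{1/2}D^{-1}\Delta V^{-1/2}\|_s,\quad
U=\sqrt r\,|D^{-1/2}\Delta\phi|.
\]

Let $P$ and $P'$ be bounded linear maps from $H$ into $H$ or $\mathbb R$. Expanding the squared norm in a basis and using \ref{a:mom} with Minkowski's inequality gives
\begin{equation}\label{eq:mom8}
\sup_T\E|P\{X(T)+\epsilon\}|^8\le L^8\{\tr(P\Xi P^*)\}^4.
\end{equation}
For independent, identically distributed, centered Hilbert space variables $\zeta_i$, expansion of the fourth power shows that their mean satisfies $\E|\bar\zeta|^4\le3n^{-2}\E|\zeta_1|^4$. The operator $\Delta$ is such a mean over subjects. By Jensen's inequality over the visits, Cauchy--Schwarz and \eqref{eq:mom8},
\begin{equation}\label{eq:mom4}
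\E\|P\Delta P'^*\|_s^4\lesssim n^{-2}\{\tr(P\Xi P^*)\,\tr(P'\Xi P'^*)\}^2.
\end{equation}
In particular $\E W^4\lesssim\kappa^4/n^2$ and $\E U^4\lesssim r^4/n^2$.

\begin{lem}\label{lem:smooth}
Under \ref{a:design}, with $b^2=\sup_T\E|X(T)+\epsilon|^4$,
\[
\E\|\wh\cC-\cC\|^2\lesssim\nu\Big(b^2+\sum_{l,l'}\|G_{ll'}\|_\beta^2\Big).
\]
Under \ref{a:design}--\ref{a:smooth}, $\E Z^2\lesssim\nu$.
\end{lem}

\noindent\emph{Proof.}
The choice of $J$ gives $J^{-2\beta}\le\nu$ and $(1+J/m)^2/n\lesssim\nu$. Let $\cC^\circ$ be the projection of $\cC$ on the piecewise polynomials, for the weight $g(T)g(T')$. Every scalar surface $f$ is within $CJ^{-\beta}\|f\|_\beta$ of these polynomials in $L^2$ \citep{dupont}. Applying this to each coordinate and using \ref{a:design}, we get $\|\cC-\cC^\circ\|^2\lesssim\nu\sum\|G_{ll'}\|_\beta^2$.

Fix a square $Q$ and write $\cC^\circ=p_Q^\top\theta$ on it, where $\theta$ is a vector of operators. We have $|p_Q|\lesssim1$, $\E\wh\Lambda_Q\ge g_0^2I$ and $\sup\|\cC(T,T')\|_s\le b$. Hence $|\theta|\lesssim b$.

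Let $N_Q$ count the ordered pairs of distinct visits of one subject that fall in $Q$. Two pairs involving $h$ distinct visits both fall in $Q$ with probability at most $(g_1/J)^h$. Thus $\E N_Q^2\lesssim\sum_{h=2}^4(m/J)^h$. Suppose that $F_{jj'}$ vanishes unless $(T_{1j},T_{1j'})\in Q$, and has second moment at most $v^2$ given the times. Conditional use of Minkowski's inequality gives
\begin{equation}\label{eq:pairs}
\frac1n\E\Big|\frac{J^2}{m(m-1)}\sum_{j\ne j'}F_{jj'}\Big|^2
\lesssim\frac{v^2J^4}{nm^4}\E N_Q^2\lesssim v^2\nu.
\end{equation}
Take first $F_{jj'}=p_{Q,1jj'}p_{Q,1jj'}^\top$. By Chebyshev's inequality, the smallest eigenvalue of $\wh\Lambda_Q$ is below $g_0^2/2$ with probability $O(\nu)$. On that event the fitted coefficient $\wh\theta$ is zero, and its error is $O(b)$. Otherwise
\[
\wh\theta-\theta=\wh\Lambda_Q^{-1}\frac{J^2}{nm(m-1)}\sum_i\sum_{j\ne j'}p_{Q,ijj'}\{Y_{ij}\otimes Y_{ij'}-\cC^\circ(T_{ij},T_{ij'})\}.
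\]
The summands are centered by the definition of $\cC^\circ$, and \eqref{eq:pairs} applies to them with $v\lesssim b$. So $\E|\wh\theta-\theta|^2\lesssim b^2\nu$. Each of the $J^2$ squares contributes $J^{-2}|\wh\theta-\theta|^2$ to $\|\wh\cC-\cC^\circ\|^2$, which proves the first claim.

This argument works in any orthonormal basis. For the second claim, apply it to the curves $V^{-1/2}Y_{ij}$ in the basis $\{\phi_l\}$. By \eqref{eq:traces}, \eqref{eq:mom8} and \ref{a:smooth}, the factor in parentheses is at most $4L^4+4M^2$. \hfill$\square$

\medskip
For a constant $0<\eta\le1/2$, define the event
\[
\Omega=\big\{\|D^{-1/2}\Delta D^{-1/2}\|_s\le1/8,\quad|\tr(D^{-1}\Delta)|\le r/2,\quad U\le\eta\big\}.
\]
The next lemma compares the random weights of Step 3 with fixed ones. This comparison is the reason that no sample splitting is needed.

\begin{lem}\label{lem:det}
There is an absolute choice of $\eta$ such that the following hold on $\Omega$, with absolute constants. Operators are compared as quadratic forms.
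\begin{enumerate}[label=(\alph*)]
\item $|\wh\lambda_l-\lambda_l|\le d_l/8$ and $3/4\le\wh d_l/d_l\le5/4$ for all $l$.
\item $\wh\phi=\gamma(\phi+u)$, where $1/2\le\gamma\le1$, $u\perp\phi$, $|V^{1/2}u|\le4U/3\le1$ and $|A^{1/2}u|\lesssim W$.
\item $7A/9\le\wh A\lesssim A$, $\wh V\asymp V$ and $\wh\kappa\asymp\kappa$.
\item The vector $y_0=\phi/\gamma-\wh\phi$ is orthogonal to $\wh\phi$, with $|\wh V^{1/2}y_0|\le1/10$ and $|\wh A^{1/2}y_0|\lesssim W$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.}
(a) Let $f(t)=\max(|t-1|,\delta)$, so that $D=f(\Xi)$ and $f$ is 1-Lipschitz. On $\Omega$ we have $\Xi-D/8\le\wh\Xi\le\Xi+D/8$. The outer operators are diagonal, and their entries $\lambda_l\pm f(\lambda_l)/8$ are nonincreasing in $l$. The max--min principle gives the first claim. For $l\ne k$ it follows that $|\wh\lambda_l-\wh\lambda_k|$ is within $(d_l+\delta)/8\le d_l/4$ of $d_l$. Taking the minimum over $l$ handles $\wh d_k$. Note also that $7/8\le\wh\lambda_k\le9/8$.

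(b) Write $\wh\phi=\gamma\phi+w$ with $w\perp\phi$. For $l\ne k$,
\begin{equation}\label{eq:eigen}
(\wh\lambda_k-\lambda_l)\ip{\phi_l}{w}=\ip{\phi_l}{\Delta\wh\phi},\qquad|\wh\lambda_k-\lambda_l|\ge7d_l/8.
\end{equation}
Consequently
\[
|D^{1/2}w|\le\tfrac87|D^{-1/2}\Delta\wh\phi|\le\tfrac87\big(\gamma U/\sqrt r+\tfrac18|D^{1/2}w|\big),
\]
so $|V^{1/2}w|\le4\gamma U/3$. This forces $\gamma>0$. Put $u=w/\gamma$. Then $|u|\le|V^{1/2}u|\le1$ and $\gamma^2=1/(1+|u|^2)\ge1/2$. Also, \eqref{eq:eigen} gives
$|A^{1/2}u|\le\frac87W|V^{1/2}(\phi+u)|\le2W$.

(c) Since $D\le A$, we have $7A/8\le I+\wh\Xi\le9A/8$. With the bounds on $\wh\lambda_k$, this gives the claim for $\wh A$.

Next let $F=f(\wh\Xi)$. We compare $F$ with $D$ by a weighted form of the usual Hilbert--Schmidt Lipschitz estimate \citep[compare][]{araki}. For either choice of signs,
\[
\ip{\wh\phi_p}{(F^{\pm1/2}D^{\mp1/2}-I)\phi_l}=\big[\{f(\wh\lambda_p)/d_l\}^{\pm1/2}-1\big]\ip{\wh\phi_p}{\phi_l}.
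\]
Now $|(s/t)^{\pm1/2}-1|\le|s-t|/\sqrt{st}$ for $s,t>0$. Moreover $|f(\wh\lambda_p)-d_l|\le|\wh\lambda_p-\lambda_l|$ and $(\wh\lambda_p-\lambda_l)\ip{\wh\phi_p}{\phi_l}=\ip{\wh\phi_p}{\Delta\phi_l}$. Summing squares over $p$ and $l$ yields
\[
\|F^{\pm1/2}D^{\mp1/2}-I\|_s\le\|F^{-1/2}\Delta D^{-1/2}\|_s\le\tfrac18\|F^{-1/2}D^{1/2}\|_{\rm op}.
\]
It follows first that $\|F^{-1/2}D^{1/2}\|_{\rm op}\le8/7$, and then that $\|F^{1/2}D^{-1/2}\|_{\rm op}\le8/7$. Thus $F\asymp D$. By (a), $\wh d_l\asymp d_l\asymp f(\wh\lambda_l)$, so $\wh D:=\sum_l\wh d_l\,\wh\phi_l\otimes\wh\phi_l\asymp D$. Therefore
\[
\wh r=\tr(\wh D^{-1}\wh\Xi)\asymp\tr(D^{-1}\wh\Xi)\asymp r.
\]

Since $r\delta\ge1$ and $\wh r\wh\delta/\wh\lambda_k\ge1$, minimizing a quadratic in $t$ shows that, within a factor 2,
\begin{align*}
\ip x{Vx}&\asymp\inf_t\big\{t^2+r|D^{1/2}(x-t\phi)|^2\big\},\\
\ip x{\wh Vx}&\asymp\inf_t\big\{t^2+(\wh r/\wh\lambda_k)|\wh D^{1/2}(x-t\wh\phi)|^2\big\}.
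\end{align*}
In the second line we may replace $(\wh r/\wh\lambda_k)\wh D$ by $rD$. We also have $x-t\wh\phi=(x-t\gamma\phi)-t\gamma u$, with $r|D^{1/2}u|^2\le1$ and $\gamma\asymp1$. By the triangle inequality the two infima are comparable, so $\wh V\asymp V$.

Finally, $(\lambda_l+1)/d_l$ is at least 1 for all $l$, and at most 3 when $\lambda_l<1/2$. Hence
\[
\kappa^2\asymp r+\sum_{l:\lambda_l\ge1/2}\lambda_l(\lambda_l+1)/d_l^2 .
\]
By (a), $(\wh\lambda_l+\wh\lambda_k)/\wh d_l\asymp(\lambda_l+1)/d_l$ for all $l$, and $\wh\lambda_l\asymp\lambda_l$ when $\lambda_l\ge1/2$. So $\wh\kappa^2$ is comparable to the same expression with $\wh r$ in place of $r$.

(d) Orthogonality follows from $\ip\phi{\wh\phi}=\gamma$. We have $y_0=\gamma(|u|^2\phi-u)$, so (b) and (c) give $|\wh A^{1/2}y_0|\lesssim W$ and $|\wh V^{1/2}y_0|\lesssim\eta$. None of these constants depends on $\eta\le1/2$. We fix $\eta$ so that the last bound is at most $1/10$. \hfill$\square$

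\begin{lem}\label{lem:prob}
Under \ref{a:mom} and \ref{a:rank}, $P(\Omega^c)\lesssim n^{-1}+\exp\{-cn/(\omega r)\}$. For a constant $C=C(L)$, we also have $P\{W>C\kappa\sqrt{(\log n)/n}\}\lesssim n^{-1}$.
\end{lem}

\noindent\emph{Proof.}
We use the following case of the inequality of \citet[Theorem 4 in the arXiv version]{einmahl}. Let $\zeta_i$ be independent, identically distributed and centered in a separable Hilbert space, and let $\sigma^2=\sup_{|x|\le1}\E\ip x{\zeta_1}^2$. Then, for $t>0$ and an absolute constant $C$,
\begin{equation}\label{eq:FN}
P(|\bar\zeta|\ge2\E|\bar\zeta|+t)\le\exp\{-nt^2/(3\sigma^2)\}+C\,\E|\zeta_1|^4/(n^3t^4).
\end{equation}
Apply this to $\bar\zeta=D^{-1/2}\Delta D^{-1/2}$ and to $\bar\zeta=\sqrt rD^{-1/2}\Delta\phi$. In both cases $\E|\zeta_1|^4\lesssim r^4\lesssim n^2$ and $\E|\bar\zeta|\lesssim r/\sqrt n\le c_0$.

In both cases also $\sigma^2\lesssim\omega r$. To see this, it suffices by Jensen's inequality to consider one curve $Y$. Put $Y'=D^{-1/2}Y$. In the first case we may test against a self-adjoint operator $S=\sum_ps_p\,x_p\otimes x_p$, with orthonormal $x_p$ and $\sum s_p^2\le1$. Then
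\[
(\E\ip{Y'}{SY'}^2)^{1/2}\le L^2\sum_p|s_p|\ip{x_p}{D^{-1}\Xi x_p}\le L^2\|D^{-1}\Xi\|_s\le L^2\sqrt{2\omega r}.
\]
In the second case, $r\E\ip\phi Y^2\ip x{Y'}^2\le2L^4\omega r$ for $|x|\le1$.

For small $c_0$, \eqref{eq:FN} with $t=1/16$ and $t=\eta/2$ now controls the first and third conditions in $\Omega$. The variance of $\tr(D^{-1}\Delta)$ is at most $L^4r^2/n$, so Chebyshev's inequality controls the second.

For $W$ we have $\sigma^2\lesssim\kappa^2$, $\E|\zeta_1|^4\lesssim\kappa^4$ and $\E W\lesssim\kappa/\sqrt n$. Apply \eqref{eq:FN} with $t$ a large multiple of $\kappa\sqrt{(\log n)/n}$. \hfill$\square$

\subsection*{Proof for Theorem \ref{th:two}}

\noindent\emph{Upper bound.}
Let $e_*=(\cC-G_k)\phi=\sum_{l\ne k}G_{lk}\phi_l$. Note that $\cC(T,T')^*=\cC(T',T)$ and that $G_k$ is symmetric. On $\Omega$, at the point $(T,T')$,
\[
\wh G_k-G_k=\ip{\wh\phi}{(\wh\cC-\cC)\wh\phi}
+\gamma^2\big\{\ip u{e_*(T,T')}+\ip u{e_*(T',T)}+\ip u{(\cC-G_k)u}\big\}.
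\]
The first term has norm at most $Z|V^{1/2}\wh\phi|^2\le2Z$. By \ref{a:mom}, the last term is at most $L^2|A^{1/2}u|^2\lesssim W^2$ in absolute value. These two terms contribute $O(\nu+\kappa^4/n^2)$ to the risk.

For the linear terms, fix $(T,T')$ and put
\[
z=\sum_{l\ne k}\frac{G_{lk}(T,T')}{1-\lambda_l}\,\phi_l,\qquad
\varrho^2=\sum_{l\ne k}\frac{G_{lk}(T,T')^2}{\lambda_l}.
\]
Since $\lambda_l/d_l\le\min(2\omega,r)$ and $1/d_l\le\omega$, we have $\ip z{\Xi z}\le4\omega^2\varrho^2$ and $|V^{-1/2}z|\le\omega\varrho$. The $k$th coordinate of the eigenvalue equation is $\wh\lambda_k-1=\ip\phi{\Delta(\phi+u)}$. With \eqref{eq:eigen}, this gives
\[
(1-\lambda_l)\ip{\phi_l}u=\ip{\phi_l}{\Delta(\phi+u)}-\ip\phi{\Delta(\phi+u)}\ip{\phi_l}u,\qquad l\ne k.
\]
Multiply by $\ip{\phi_l}z$ and sum over $l$ to obtain
\[
\ip u{e_*}=\ip z{\Delta(\phi+u)}-\ip\phi{\Delta(\phi+u)}\ip uz.
\]
Since $|V^{1/2}u|\le1$ on $\Omega$,
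\[
|\ip u{e_*}|\le\sqrt2\,\big(|V^{-1/2}\Delta z|+\omega\varrho\,|V^{-1/2}\Delta\phi|\big).
\]
By \eqref{eq:mom4}, the right side has second moment $O(\omega^2\varrho^2/n)$. Integrating over $(T,T')$ and using \ref{a:rho} gives $O(\rho^2\omega^2/n)$.

The loss on $\Omega^c$ is at most one. By \ref{a:rank}, $n/(\omega r)\ge\sqrt n/(c_0\omega)$, so Lemma \ref{lem:prob} gives $P(\Omega^c)\lesssim n^{-1}+\omega^4/n^2$. As $\omega\le\kappa$, the upper bound follows.

\medskip\noindent\emph{Lower bound.}
The first two terms follow from Theorem \ref{th:lower}(a), whose proof does not use the present theorem. For the third we may assume that $\omega\ge10$ and that $\omega^4/n^2$ exceeds a large multiple of $\nu$, since otherwise it is $O(\nu)$.

Choose $k'\ne k$ with $|\lambda_{k'}-1|=\delta$, and take $g=1$. Let $X=\xi_k\phi+\xi_{k'}\phi_{k'}$ be constant in time, with independent Gaussian scores of variances $1$ and $1/2$. Give the error independent Gaussian coordinates, with the variances that make the marginal eigenvalues equal to $\lambda_l$. This model satisfies \ref{a:design}--\ref{a:rho} with $\rho=0$, and
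\begin{equation}\label{eq:bias}
G_k-\ip{\wh\phi}{\cC\wh\phi}=1-\ip{\wh\phi}\phi^2-\tfrac12\ip{\wh\phi}{\phi_{k'}}^2\ge\tfrac12\ip{\wh\phi}{\phi_{k'}}^2.
\end{equation}
On $\Omega$ we have $|\wh\lambda_k-\lambda_{k'}|\le9\delta/8$. Hence \eqref{eq:eigen} and Lemma \ref{lem:det}(b) give
\[
|\ip{\wh\phi}{\phi_{k'}}|\ge\tfrac49\,\omega\,\big\{|\ip{\phi_{k'}}{\Delta\phi}|-\tfrac43U|V^{-1/2}\Delta\phi_{k'}|\big\}.
\]
The variable $\ip{\phi_{k'}}{\Delta\phi}$ has second moment at least $1/(2n)$, whatever $m$ is, and fourth moment $O(n^{-2})$. By the Paley--Zygmund inequality, its absolute value is at least $1/(2\sqrt n)$ with probability at least a constant $p_0>0$. The subtracted term has expectation $O(r/n)=O(c_0/\sqrt n)$ by \eqref{eq:mom4}. Also $P(\Omega^c)\lesssim c_0^2+\exp(-c/c_0^2)$, because $1\le\omega\le r\le c_0\sqrt n$.

For small $c_0$ it follows that, with probability at least $p_0/2$, the event $\Omega$ holds and \eqref{eq:bias} is at least $c\omega^2/n$. By Lemma \ref{lem:smooth} and our assumption on $\omega^4/n^2$, we have $P\{2Z>c\omega^2/(2n)\}\le p_0/4$. Thus $\|\wh G_k-G_k\|\ge c\omega^2/(2n)$ with probability at least $p_0/4$. \hfill$\square$

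\subsection*{Proof for Theorem \ref{th:new}}

We show that the true eigenfunction is feasible in \eqref{eq:program}, and then that each update contracts the error. Both penalties satisfy
\begin{equation}\label{eq:pen}
(s+s')(t+t')\le\{\Psi(s,t)+\Psi(s',t')\}/5\qquad(s,s',t,t'\ge0).
\end{equation}
We work on $\Omega$. There $\wh Z:=\|\wh V^{-1/2}(\wh\cC-\cC)\wh V^{-1/2}\|\lesssim Z$, by Lemma \ref{lem:det}(c).

\medskip\noindent\emph{Feasibility.}
Put $x_0=\phi/\gamma=\wh\phi+y_0$ and $e_0=(\cC-G_k)x_0$. Let $s_0=|\wh A^{1/2}y_0|$, $t_0=\|\wh A^{-1/2}e_0\|$ and $\Psi^\circ=\Psi(s_0,t_0)$. By Lemma \ref{lem:det}(d), $y_0$ satisfies the constraints, $s_0\lesssim W$, and $\gamma^{-2}=|x_0|^2\le1.01$. Furthermore
\[
t_0^2\le\frac97\gamma^{-2}\sum_{l\ne k}\frac{\|G_{lk}\|^2}{1+\lambda_l}\le1.3\rho^2\le t_*^2.
\]
For the penalty $\Psi_\rho$ we therefore have $\Psi^\circ\lesssim\rho W$. For $\Psi_{\rm ad}$, use $\wh\kappa\asymp\kappa$ and Lemma \ref{lem:prob}. If $C_*$ is large enough, then $s_0\le s_*$ outside a further event of probability $O(1/n)$, and in that case $\Psi^\circ\lesssim\rho\kappa\sqrt{(\log n)/n}$.

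\medskip\noindent\emph{Contraction.}
Let $G$ be the current surface and put $\tau=\wh Z+\|G-G_k\|$. Every feasible $x=\wh\phi+y$ satisfies $|\wh V^{-1/2}x|^2\le|\wh V^{1/2}x|^2\le1.01$. Hence
\begin{equation}\label{eq:swap}
\big\|\wh V^{-1/2}\{(\wh\cC-G)x-(\cC-G_k)x\}\big\|\le1.01\tau.
\end{equation}
In particular, the objective at $(y_0,e_0)$ is at most $1.01\tau+\Psi^\circ$. Let $(y,e)$ be the minimizer, and put
\[
x=\wh\phi+y,\qquad s=|\wh A^{1/2}y|,\qquad t=\|\wh A^{-1/2}e\|,\qquad q=(\cC-G_k)x-e.
\]
A second use of \eqref{eq:swap} gives
\begin{equation}\label{eq:basic}
\|\wh V^{-1/2}q\|+\Psi(s,t)\le2.02\tau+\Psi^\circ.
\end{equation}
Let $h=x-x_0=y-y_0$, so that $|\wh V^{1/2}h|\le1/5$ and $|\wh A^{1/2}h|\le s+s_0$. Since $\ip{x_0}{(\cC-G_k)x_0}=0$, we have the identity
\[
\ip x{(\cC-G_k)(T,T')x}=\ip h{q(T,T')}+\ip h{e(T,T')}+\ip h{e_0(T',T)}.
\]
By Cauchy--Schwarz, \eqref{eq:pen} and \eqref{eq:basic}, the $L^2$ norm of this surface is at most
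\[
\tfrac15\|\wh V^{-1/2}q\|+(s+s_0)(t+t_0)
\le\tfrac15\big\{\|\wh V^{-1/2}q\|+\Psi(s,t)+\Psi^\circ\big\}
\le0.404\tau+0.4\Psi^\circ.
\]
Also $|x|\ge1$ and $\|\ip x{(\wh\cC-\cC)x}\|\le1.01\wh Z$. Therefore
\[
\|G^+-G_k\|\le\tfrac12\|G-G_k\|+2\wh Z+\tfrac12\Psi^\circ.
\]
The quantities $\wh Z$ and $\Psi^\circ$ do not depend on the iterate, and the initial error is $\|G_k\|\le L^2$. After $\lceil\log_2n\rceil$ updates the error is at most $L^2/n+4\wh Z+\Psi^\circ$. Square this bound, and use $\E Z^2\lesssim\nu$ and $\E W^2\lesssim\kappa^2/n$. Adding the probabilities of the excluded events, given by Lemma \ref{lem:prob}, proves both assertions. \hfill$\square$

\subsection*{Proof for Theorem \ref{th:lower}}

All the models below are Gaussian with $g=1$. In each coordinate $l$ that is not mentioned, the signal is zero and the error is independent with variance $\lambda_l$. These coordinates have the same law under all the alternatives. The covariance at each time will be at most $2\Xi$, so \ref{a:mom} holds with $L=3$.

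We use two standard testing bounds \citep[Chapter 2]{tsybakov}. Suppose that $N'$ laws of the sample have pairwise Kullback--Leibler divergences at most $K$, and targets at pairwise distances at least $s$, where $s\le2$. If $N'=2$, the minimax risk is at least $s^2e^{-K}/16$. In general, by Fano's inequality, it is at least $(s^2/4)\{1-(K+\log2)/\log N'\}$.

For covariance matrices $S_0,S_1\ge bI$, the symmetrized divergence between the centered normal laws equals $\frac12\tr\{(S_1-S_0)S_0^{-1}(S_1-S_0)S_1^{-1}\}$. Hence
\begin{equation}\label{eq:KL}
\mathrm{KL}\{N(0,S_1),N(0,S_0)\}\le\|S_1-S_0\|_s^2/(2b^2).
\end{equation}

\medskip\noindent\emph{The term $n^{-1}$.}
Let $\xi_k(T)=\zeta_1+\sqrt2\,\zeta_2\cos(2\pi T)$, where $\zeta_1$ and $\zeta_2$ are independent with variances $1/4+t$ and $1/4-t$. Let the $k$th error have variance $1/2$. For $t=0$ and $t=1/(8\sqrt n)$ these models are admissible with $\rho=0$, provided $M_0(\beta)$ is large enough. The divergence between the samples is at most that between the latent variables, which is $O(1)$ by \eqref{eq:KL}. The targets are $\sqrt2/(8\sqrt n)$ apart.

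\medskip\noindent\emph{The term $(nm^2)^{-\beta/(\beta+1)}$.}
This is the scalar rate of \citet{yan}. We include a proof because our class fixes the marginal spectrum. Let $N=\max\{10,\lceil(nm^2)^{1/(2\beta+2)}\rceil\}$. Take a smooth function $\psi$ with compact support in $(0,1)$ and unit $L^2$ norm, and put $\psi_p(T)=\sqrt{2N}\,\psi(2NT-p+1)$ for $1\le p\le2N$.

For an absolute constant $C_1$, at least half of the $N\times N$ sign matrices $S$ satisfy $\|S\|_{\rm op}\le C_1\sqrt N$ \citep[Theorem 4.4.5]{vershynin}. By Hoeffding's inequality, a Hamming ball of radius $N^2/4$ contains at most a fraction $e^{-N^2/8}$ of all sign matrices. So there are at least $e^{N^2/8}/2$ matrices that obey the norm bound and differ pairwise in at least $N^2/4$ entries. For each of them, let $\xi_k=\sum_p\zeta_p\psi_p$, where
\[
\mathrm{cov}(\zeta)=c_1N^{-\beta-1}\begin{pmatrix}C_1\sqrt N\,I&S\\S^\top&C_1\sqrt N\,I\end{pmatrix}\ge0.
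\]
Denote the covariance function by $G^S$. Then $\|G^S\|\lesssim c_1N^{-\beta}$, and $\|G^S-G^{S'}\|\asymp c_1N^{-\beta}$ for $S\ne S'$. Moreover $\|G^S\|_\beta\lesssim N^\beta\|G^S\|\lesssim c_1$. For integer orders this follows from the disjoint supports, and for other orders by interpolation.

The diagonal $G^S(T,T)$ does not depend on $S$ and is $O(c_1N^{1/2-\beta})$, so it is at most $1/2$ for small $c_1$. Give the $k$th error the variance $1-\int G^S(T,T)\,dT\ge1/2$. These models are admissible with $\rho=0$. Given the times, the covariance matrices of a subject's $k$th coordinates are at least $I/2$ and have a common diagonal. By \eqref{eq:KL}, the divergences are
\[
O(nm^2\|G^S-G^{S'}\|^2)=O(c_1^2N^2).
\]
For small $c_1$, Fano's inequality gives a risk of at least $cN^{-2\beta}$, as required.

\medskip\noindent\emph{The terms involving $\omega$.}
If $\omega<10$, both terms are $O(1/n)$. Otherwise choose $k'\ne k$ with $|\lambda_{k'}-1|=1/\omega$. In a fixed plane of $H$, set
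\[
\phi_k=(\cos\theta,\sin\theta),\qquad\phi_{k'}=(-\sin\theta,\cos\theta),\qquad
\Xi_\theta=\phi_k\otimes\phi_k+\lambda_{k'}\phi_{k'}\otimes\phi_{k'}.
\]
In this plane, let the error have a covariance $0\le\Gamma\le3I/4$ that does not depend on $\theta$. Let $X$ be constant in time, with covariance $\Xi_\theta-\Gamma\ge0.15I$. Conditions \ref{a:design}--\ref{a:smooth} hold, and
\[
G_k=1-\ip{\phi_k}{\Gamma\phi_k},\qquad G_{k'k}=-\ip{\phi_{k'}}{\Gamma\phi_k}.
\]
Let $P_\theta$ be the law of the sample. Only the law of the $X_i$ depends on $\theta$, and $\|\Xi_\theta-\Xi_0\|_s^2=2\omega^{-2}\sin^2\theta$. Thus, for every $m$,
\begin{equation}\label{eq:rot}
\mathrm{KL}(P_\theta,P_0)\le Cn\omega^{-2}\sin^2\theta.
\end{equation}

First let $\Gamma$ have diagonal entries $1/2$ and off-diagonal entries $\rho'/4$, where $\rho'=\min(\rho,1)\asymp\rho$. Then $|G_{k'k}|\le\rho'/4$, so \ref{a:rho} holds, and $G_k=1/2-(\rho'/4)\sin2\theta$. Comparing $\theta=0$ with $\theta=\min(\pi/4,\omega/\sqrt n)$ gives the term $\rho^2\min(1,\omega^2/n)$.

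Next let $\Gamma=\mathrm{diag}(1/4,1/2)$. Then
\begin{equation}\label{eq:diag}
G_k=\tfrac34-\tfrac14\sin^2\theta,\qquad|G_{k'k}|=\tfrac14|\sin\theta\cos\theta|.
\end{equation}
The models with $\theta=0$ and $\theta=\pi/2$ both satisfy \ref{a:rho} with $\rho=0$, and their targets are $1/4$ apart. This gives the term $\exp(-Cn/\omega^2)$. The largest of the four lower bounds is comparable to their sum, which proves (a).

\medskip\noindent\emph{Adaptation.}
We use a constrained risk argument in the manner of \citet{brown}. The hypothesis gives $\omega\ge n^{1/4}$, so $\omega\ge10$ for large $n$. In \eqref{eq:diag} take $\theta=b\rho_n$, where $0<b\le1$ is chosen below. This model satisfies \ref{a:rho} with $\rho=\rho_n$. Its target is at distance $s\asymp b^2\rho_n^2$ from the target $3/4$ of $P_0$.

Let $\mathcal B=\{\|\bar G-3/4\|\ge s/2\}$. Markov's inequality gives $P_0(\mathcal B)\le4n^\varepsilon\nu/s^2\lesssim b^{-4}n^{-\varepsilon}$. By data processing and \eqref{eq:rot},
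\[
P_\theta(\mathcal B)\log\{1/P_0(\mathcal B)\}\le\mathrm{KL}(P_\theta,P_0)+\log2\le Cb^2\log n+\log2.
\]
Choose $b$ with $Cb^2\le\varepsilon/4$. Then $P_\theta(\mathcal B)\le1/2$ for large $n$, so the risk under $P_\theta$ is at least $s^2/8\ge c_\varepsilon\rho_n^4$. Since $\rho_n^4=\rho_n^2\omega^2(\log n)/n$, this proves (b). \hfill$\square$

\subsection*{Proof for Corollary \ref{cor:rates}}

By \eqref{eq:relations} and \ref{a:rank}, $\kappa^4/n^2\le9c_0^2\omega^2/n$ and $\omega^2/n\le c_0^2$. Part (a) follows from Theorems \ref{th:two} and \ref{th:lower}.

In (b), summing the spacings gives $\lambda_l\asymp l^{-a}$, $\omega\asymp k$, and $d_l\asymp|l^{-a}-k^{-a}|$ for $l\ne k$. For $l\le2k$ with $l\ne k$, both $\lambda_l/d_l$ and $(\lambda_l+\lambda_k)/d_l$ have order $k/|l-k|$. For $l>2k$ their orders are $(k/l)^a$ and $1$. Thus $\kappa\asymp k$ and $r\asymp k\log(2k)$.

If $k\le c\sqrt n/\log n$, then $r\lesssim c\sqrt n$ and $\omega r\lesssim c^2n/\log n$. For small $c$, condition \ref{a:rank} holds and the exponential in Theorem \ref{th:new} is at most $1/n$. The three theorems now give the stated rates. If $k\ge\sqrt n$, the exponential in Theorem \ref{th:lower}(a) is bounded away from zero. \hfill$\square$

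\subsection*{Proof for Proposition \ref{prop:fixed}}

Here the constants may depend on the model. Independence of the subjects gives $\E\|\Delta\|_s^2=O(1/n)$. We have $|\wh\phi-\phi|\le2\sqrt2\,\|\Delta\|_{\rm op}/\delta$ \citep[Lemma 4.3]{bosq}. By Lemma \ref{lem:smooth},
\[
\|\wh G_k-G_k\|\le\|\wh\cC-\cC\|+2\|\cC\|\,|\wh\phi-\phi|=O_p(\nu^{1/2}).
\]
Let $\Pi_J$ be the $L^2$ projection on the piecewise polynomials of Step 2. Every such polynomial satisfies $\|p\|_{L^\infty}\lesssim J\|p\|$. For $\beta>1$, the approximation bound used in Lemma \ref{lem:smooth} therefore gives
\[
\|G_k-\Pi_JG_k\|_{L^\infty}\le\sum_{i\ge0}\|(\Pi_{2^{i+1}J}-\Pi_{2^iJ})G_k\|_{L^\infty}\lesssim\sum_{i\ge0}(2^iJ)^{1-\beta}\lesssim J^{1-\beta}.
\]
Also $\|\wh G_k-\Pi_JG_k\|_{L^\infty}\lesssim J\|\wh G_k-G_k\|$. Since $J\asymp\nu^{-1/(2\beta)}$, the second claim follows. \hfill$\square$

\end{document}
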